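# A SHORT PROOF OF THE GUARANTEES FOR BEST-ARM IDENTIFICATION UNDER COUPLED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2027) considers $K$ objectives whose parameters are tied by an affine constraint and asks which has the smallest unconstrained minimum. That paper characterizes when the minima are identifiable and proves that its algorithm, Geometric Block Certificates, is $\delta$-correct with expected cost $\widetilde O(\Delta_{\min}^{-2})$. Its proof analyzes the trajectory three times: for a high-probability deadline, for termination, and for the expected cost. This note analyzes the trajectory once. The algorithm's intervals are nested in the confidence level, so a run at level $\delta$ also meets the deadline of every level $\varepsilon\le\delta$, with probability at least $1-\varepsilon$. Termination and the expected cost follow by integrating this tail bound. The algorithm and the explicit deadline are unchanged, and no assumption is added. The argument also shows that the cost has an exponential tail and that one access factor in the deadline can be dropped.

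## 1 INTRODUCTION

A fixed-confidence guarantee usually begins with an event of probability $1-\delta$ on which the noise is small. This event says nothing about the remaining runs, and some standard algorithms fail to stop with positive probability (Balagopalan et al., 2025). When arms share parameters, the remaining runs look harder still, because one large gradient error can displace every arm and the state cannot be reset.

Anonymous (2027), hereafter *the source*, treats these runs with two further arguments. One uses the Borel–Cantelli lemma and restarts the analysis after the last bad phase. The other carries eighth moments of stopped noise variables through the dynamics. Neither is needed.

**Problem.** Each of $K$ arms is a smooth strongly convex function of one block of a joint state, which is confined to an affine set. Querying an arm reveals a noisy value and gradient and forces a projected gradient step. The learner must name the arm with the least standalone minimum.

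**Contributions.** The target is the source's main guarantee, its Theorem 2 with Corollary 1. Its Theorem 1 is also proved, so that both sides of the accessibility boundary are covered. The numbering follows the source. No lemma from the source or elsewhere is assumed.

- **One probabilistic argument.** A single union bound, read at every level $\varepsilon\le\delta$, gives correctness, the deadline, termination, and the expected cost.
- **One estimate for the update.** While an arm is being queried, the state moves parallel to a fixed subspace. Contraction along that subspace and Pythagoras' theorem replace the source's separate nonexpansiveness lemma.
- **Stronger conclusions.** The cost has an exponential tail (Corollary 1). The factor $\rho_i^{-1/2}$ in the state bound, whose necessity the source leaves open, can be deleted.

## 2 Related Work

**Best-function identification.** Dorn et al. (2026) compare functions by their minima when each has its own optimizer. The coupled model, the algorithm, and the statements reproved here belong to the source, and I know of no other proof of them. I keep several of its ideas: the anchors, the rescaling by $S_i^{-1/2}$, the geometric sum over batches, the width calculation, and the union bound. The proof of Theorem 1 is a condensed form of its hidden-curvature example.

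**Tails of stopping times.** Kalyanakrishnan et al. (2012) prove a polynomial tail for LUCB. Balagopalan et al. (2025) obtain exponential tails for ordinary bandits and point out that one such bound implies termination, a high-probability bound, and an expectation bound. Chen et al. (2017) control expected cost by simulating copies of an algorithm at levels $\delta/2^k$. Reading one confidence bound at all levels is also familiar from anytime $p$-values (Jamieson & Jain, 2018). The observation here is that the source's high-probability analysis already covers all smaller levels on a single unmodified run.

**Gradient methods with growing batches.** Lemma 1 is a textbook fact (Nesterov, 2004, Section 2.1), proved here for completeness. Bottou et al. (2018) survey the use of geometrically growing batches to retain linear convergence.

Table 1: The two proofs of Theorem 2 and Corollary 1.

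| Task | Source, Appendix A.3.2 | This note |
|---|---|---|
| Bounding the state | Block contraction, full-state nonexpansiveness, two noise sums | Block contraction, Pythagoras, one noise sum |
| Safety and deadline | Union bound | The same bound at level $\varepsilon=\delta$ |
| Termination | Borel–Cantelli and a second trajectory analysis | Let $\varepsilon\downarrow0$ |
| Expected cost | A third trajectory analysis in $L^8$, endpoint errors in $L^4$, a series over phases | Integrate over $\varepsilon$ |

## 3 Problem Setup

**Notation.** Norms are Euclidean, $(u)_+=\max\{u,0\}$, and $0^0=1$. A superscript $\bullet\in\{f,g\}$ refers to values or gradients.

**Arms and coupling.** There are $K\ge2$ arms. The function $f_i:\mathbb R^{d_i}\to\mathbb R$ is $\mu_i$-strongly convex with $L_i$-Lipschitz gradient, where $0<\mu_i\le L_i$. Thus

$$\frac{\mu_i}2\|z'-z\|^2\le f_i(z')-f_i(z)-\langle\nabla f_i(z),z'-z\rangle\le\frac{L_i}2\|z'-z\|^2. \tag{1}$$

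Its minimizer is $x_i^\star$ and its minimum is $f_i^\star$. A unique arm $i^\star$ has the least minimum. Put $\Delta_i=f_i^\star-f_{i^\star}^\star$ and $\Delta_{\min}=\min_{i\ne i^\star}\Delta_i$. The state $x=(x_1,\dots,x_K)$ starts at a point $x_{\rm init}$ of $\mathcal F=\{x:Ax=b\}$.

**Access geometry.** Let $P$ be the orthogonal projector onto $\ker A$, let $E_i$ be the embedding of block $i$, and put $S_i=E_i^\top PE_i$. Then $0\preceq S_i\preceq I$. A reference point $x^\circ\in\mathcal F$ is fixed throughout.

**Oracle and transitions.** In each round the learner uses the past to select an arm $i$ and a batch size $B$. It receives $B$ noisy value–gradient pairs at the current block, with averages

$$F=f_i(x_i)+\zeta^f,\qquad G=\nabla f_i(x_i)+\zeta^g.$$

**Assumption 1 (Transition).** *Before the batch of round $t$, the application fixes a step $\eta_t\ge0$ and a map $\Phi_t$ with $\Phi_t(0)=0$, neither depending on $B$. After the batch the state becomes*

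$$x^+=\operatorname{Proj}_{\mathcal F}\big(x-\eta_tE_i\Phi_t(G)\big)=x-\eta_tPE_i\Phi_t(G).$$

*The batch sizes requested below are permitted.*

**Correctness and cost.** A rule stops after $\tau$ rounds and outputs $\widehat J_\tau$. It is *$\delta$-correct* if $\tau<\infty$ almost surely and $\Pr(\widehat J_\tau\ne i^\star)\le\delta$. The number of pairs drawn in the first $t$ rounds is $C_t$, with $C_\infty=\infty$.

## 4 Main Results

### 4.1 What do feasible queries determine?

**Theorem 1 (Identifiability).** *As $x$ ranges over $\mathcal F$, block $i$ ranges over $x_i^\circ+\operatorname{range}(S_i)$. Fix $0<\mu<L$ and consider all instances with $\mu$-strongly convex, $L$-smooth arms. Exact values and gradients on $\mathcal F$ determine $(f_i^\star)_i$ throughout this class if and only if every $S_i$ is positive definite.*

*If some $S_i$ is singular, two instances with different unique best arms have the same values and gradients on $\mathcal F$. Given a common initial state, transition, and noise law, any rule that stops almost surely on both errs with probability at least $1/2$ on one of them.*

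*Proof.* See Appendix A.1.

### 4.2 Geometric Block Certificates

**Assumption 2 (Access, gain, and noise).** *The constants $\mu_i,L_i$ and those below are known.*

1. *The access matrices satisfy $\rho_iI\preceq S_i\preceq R_iI$ with $\rho_i>0$.*
2. *In a round of arm $i$, $\eta_t\Phi_t(G)=\theta G$ for a scalar $\theta$, which may depend on $G$, with*
$$0<\theta_i^-\le\theta\le\theta_i^+:=\frac2{\mu_i\rho_i+L_iR_i}.$$
3. *For a batch of $B$ pairs of arm $i$ and every $\lambda\ge0$,*
$$\Pr\big(\|\zeta^\bullet\|>\sigma_i^\bullet\sqrt{2\lambda/B}\ \big|\ \text{past}\big)\le2e^{-\lambda}. \tag{2}$$

Together with (1), this is the source's Assumption 4. Put

$$q_i=1-\mu_i\rho_i\theta_i^-\in[0,1),\qquad \Gamma_q=\sum_i\Big(1+\frac1{1-q_i}\Big).$$

**Certificates.** Let $m_{i,h}$ be the least integer $m\ge1$ with $q_i^m\le2^{-h}$, and let $N_h=2K+\sum_im_{i,h}$. For a level $\varepsilon\in(0,1)$, define

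$$\lambda_h=\log\frac{\pi^2(h+1)^2N_h}{3\varepsilon},\qquad r_{i,h}^\bullet=\sigma_i^\bullet\sqrt{2\lambda_h/2^h}.$$

The averages $F,G$ of a batch of $2^h$ pairs give the interval

$$I_{i,h}(\varepsilon)=\left[F-r^f_{i,h}-\frac{(\|G\|+r^g_{i,h})^2}{2\mu_i},\ \ F+r^f_{i,h}-\frac{(\|G\|-r^g_{i,h})_+^2}{2L_i}\right].$$

It is nonempty because $\mu_i\le L_i$. Lowering $\varepsilon$ enlarges the radii and moves both endpoints outward. Hence, for any data,

$$\varnothing\ne I_{i,h}(\delta)\subseteq I_{i,h}(\varepsilon)\qquad\text{whenever }\varepsilon\le\delta. \tag{3}$$

**Algorithm 1 (Anonymous, 2027).** Given $\delta\in(0,1)$, run phases $h=0,1,\dots$ as follows.

1. Visit the arms in order. A *visit* to arm $i$ draws $m=m_{i,h}$ batches of sizes $\lceil2^hq_i^{m-j}\rceil$, $j=1,\dots,m$. It then draws a *certificate batch* of size $2^h$, which yields $I_{i,h}(\delta)$. Every batch is followed by its transition.
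2. Examine the lifetime family $\big(\bigcap_{n\le h}I_{i,n}(\delta)\big)_i$ and then the current family $\big(I_{i,h}(\delta)\big)_i$. If a family has no empty member and one member lies strictly below all the others, return that member's arm.

Phase $h$ ends at round $T_h=\sum_{n\le h}\sum_i(m_{i,n}+1)$.

**The deadline.** The following are the source's quantities (its Eqs. (20), (21), (25), and (26)), written at a general level $\varepsilon$. Let

$$D_x=\|x_{\rm init}-x^\circ\|,\quad \mathcal R_i=\|S_i^{-1/2}(x_i^\star-x_i^\circ)\|,\quad \beta_i=\theta_i^+\sqrt{R_i},\quad \kappa_i=\frac{\beta_i}{1-\sqrt{q_i}}.$$

With $\alpha_h=\sqrt{2\lambda_h}\max_k\sigma_k^g$, which is nondecreasing in $h$, set

$$D_h=D_x+(h+1)\sum_k\{2\mathcal R_k+(\beta_k+\kappa_k)\alpha_h\},\qquad D_{i,h}=\frac{D_h+\mathcal R_i}{\sqrt{\rho_i}}\ \ge D_h,$$

$$g_{i,h}=L_i\sqrt{R_i}\,\big(2^{-h}D_{i,h}+\kappa_ir^g_{i,h}\big),\qquad w_i(h)=2r^f_{i,h}+\frac{(g_{i,h}+2r^g_{i,h})^2}{2\mu_i}-\frac{g_{i,h}^2}{2L_i}.$$

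The deciding phase at level $\varepsilon$ is

$$h_\varepsilon=\min\{h\ge0:\ w_{i^\star}(h)+w_i(h)<\Delta_i\text{ for all }i\ne i^\star\}. \tag{4}$$

**Theorem 2 (Geometric Block Certificates).** *Let Assumptions 1 and 2 hold. Then $h_\varepsilon<\infty$ for every $\varepsilon\in(0,1)$. Algorithm 1 is $\delta$-correct, so in particular it stops almost surely, and $\mathbb EC_\tau<\infty$. With probability at least $1-\delta$,*

$$\widehat J_\tau=i^\star,\qquad\tau\le T_{h_\delta},\qquad C_\tau\le(2^{h_\delta+1}-1)\Gamma_q+\sum_{n=0}^{h_\delta}\sum_im_{i,n}. \tag{5}$$

*Moreover,*

$$\Pr(\tau>T_{h_\varepsilon})\le\varepsilon\qquad\text{for all }\varepsilon\in(0,\delta]. \tag{6}$$

**Corollary 1 (Uniform rate and exponential tail).** *Fix the following controls: the number $K$, positive lower bounds on $\mu_i,\rho_i,\mu_i\rho_i\theta_i^-$, and finite upper bounds on $L_i,R_i,\sigma_i^\bullet,D_x,\mathcal R_i$. Put*

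$$\Lambda=\log\frac K\delta+\log\log\frac e{\Delta_{\min}}.$$

*There is a constant $c$, depending only on the controls, such that for all $\delta\in(0,1)$, $0<\Delta_{\min}\le1$, and $s\ge0$,*

$$\max\{2^{h_\delta},\mathbb EC_\tau\}\le\frac{c\Lambda}{\Delta_{\min}^2},\qquad \Pr\Big(C_\tau>\frac{c(\Lambda+s)}{\Delta_{\min}^2}\Big)\le\delta e^{-s}.$$

*Proof.* Both statements are proved in Appendix A.3.

**Discussion.** Inequality (6) and the exponential tail are additions to the source's statements. The proof uses $D_{i,h}$ only through the bounds $D_h\le D_{i,h}\le c(h+1)\sqrt{\lambda_h}$. Both results therefore remain true with $D_h$ in place of $D_{i,h}$, which removes the explicit factor $\rho_i^{-1/2}$.

**Limitations.** The radii $\mathcal R_i$ still depend on access, and I do not show that they are necessary. The source's lower bounds on cost and its results for known quadratics are separate theorems and are not treated here.

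## AI USE STATEMENT

This note was written by an AI model. Its proofs have not been machine-checked.

## A Proofs and Technical Details

**Guide.** Appendix A.1 proves Theorem 1 and is independent of the rest. Appendix A.2 bounds the certificates at an arbitrary level. Appendix A.3 deduces Theorem 2 and Corollary 1.

### A.1 Proof of Theorem 1

Since $\mathcal F=x^\circ+\operatorname{range}(P)$, block $i$ ranges over $x_i^\circ+\operatorname{range}(E_i^\top P)$. The matrices $E_i^\top P$ and $S_i=(E_i^\top P)(E_i^\top P)^\top$ have the same range. If every $S_i$ is invertible, each $f_i$ is therefore observed everywhere, and its minimum is determined.

Otherwise take a unit vector $v\in\ker S_i=\operatorname{range}(S_i)^\perp$ for some $i$, and compare

$$f_i(z)=\frac\mu2\|z-x_i^\circ-v\|^2,\qquad \tilde f_i(z)=f_i(z)+\frac{L-\mu}2\langle v,z-x_i^\circ\rangle^2.$$

Both Hessians lie between $\mu I$ and $LI$. The added square and its gradient vanish at every feasible block. The two squares have no common zero, so $\tilde f_i^\star>0=f_i^\star$.

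Give the other arms the objectives $c_k+\frac\mu2\|z\|^2$, with distinct $c_k\in(0,\tilde f_i^\star)$. Arm $i$ is then uniquely best in the first instance, and another arm is uniquely best in the second. With the same noise and internal randomness, a rule has the same history on both, by induction on rounds. Its output thus has the same law on both, and one of the two correct answers has probability at most $1/2$. ∎

### A.2 Certificates at an arbitrary level

Fix $\varepsilon\in(0,1)$. The algorithm still runs with input $\delta$, but all radii and bounds in this subsection are taken at level $\varepsilon$.

Let $\mathcal E_\varepsilon$ be the event that, in every phase $h$ that is run and for every arm $i$:

- each batch, of size $B$ say, has $\|\zeta^g\|\le\sigma_i^g\sqrt{2\lambda_h/B}$;
- the certificate batch also has $|\zeta^f|\le r^f_{i,h}$.

Phase $h$ imposes $N_h$ conditions. Whether a batch is drawn is determined by the past, so (2) gives

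$$\Pr(\mathcal E_\varepsilon^c)\le\sum_{h\ge0}2N_he^{-\lambda_h}=\sum_{h\ge0}\frac{6\varepsilon}{\pi^2(h+1)^2}=\varepsilon. \tag{7}$$

This is the only use of the noise assumption. The three lemmas below are deterministic.

**Lemma 1 (Gradient step).** *Let $\phi$ satisfy (1) with constants $\mu\le L$, and let $\nabla\phi(0)=0$. If $0\le\theta\le2/(\mu+L)$, then $\|y-\theta\nabla\phi(y)\|\le(1-\mu\theta)\|y\|$.*

*Proof.* Assume $y\ne0$ and put $g=\nabla\phi(y)$. For any $p$, (1) gives

$$\begin{aligned}\phi(y)+\langle g,p-y\rangle+\tfrac\mu2\|p-y\|^2&\le\phi(p)\le\phi(0)+\tfrac L2\|p\|^2,\\ \phi(0)+\tfrac\mu2\|p-y\|^2&\le\phi(y-p)\le\phi(y)-\langle g,p\rangle+\tfrac L2\|p\|^2.\end{aligned}$$

Adding them yields $\langle g,2p-y\rangle\le L\|p\|^2-\mu\|p-y\|^2$. For $p=(y+z)/2$ with $\|z\|=\|y\|$, this reads $\langle g-\frac{L+\mu}2y,z\rangle\le\frac{L-\mu}2\|y\|^2$. Maximizing over $z$ gives $\|g-\frac{L+\mu}2y\|\le\frac{L-\mu}2\|y\|$. Hence

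$$\|y-\theta g\|\le\big(1-\theta\tfrac{L+\mu}2\big)\|y\|+\theta\tfrac{L-\mu}2\|y\|=(1-\mu\theta)\|y\|.\qquad∎$$

**Lemma 2 (Small gradients).** *On $\mathcal E_\varepsilon$, the phase-$h$ certificate batch of arm $i$ is drawn at a state with $\|\nabla f_i(x_i)\|\le g_{i,h}$.*

*Proof. Step 1 (coordinates).* The matrix $U=PE_iS_i^{-1/2}$ satisfies $U^\top U=I$ and $E_i^\top U=S_i^{1/2}$. Hence the anchor

$$p=x^\circ+US_i^{-1/2}(x_i^\star-x_i^\circ)$$

lies in $\mathcal F$, has $i$-th block $x_i^\star$, and is at distance $\mathcal R_i$ from $x^\circ$. For $x\in\mathcal F$, write $x-p=Uy+v$ with $U^\top v=0$. Since $P(x-p)=x-p$,

$$y=U^\top(x-p)=S_i^{-1/2}(x_i-x_i^\star),\qquad\|x-p\|^2=\|y\|^2+\|v\|^2. \tag{8}$$

A round of arm $i$ subtracts $\theta PE_iG=\theta US_i^{1/2}G$ from $x$. It therefore leaves $v$ unchanged and sends $y$ to

$$y^+=y-\theta\nabla\phi(y)-\theta S_i^{1/2}\zeta^g,\qquad\text{where }\phi(y)=f_i(x_i^\star+S_i^{1/2}y).$$

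The function $\phi$ satisfies (1) with constants $\mu_i\rho_i$ and $L_iR_i$. Lemma 1, applied with the realized gain $\theta$, gives

$$\|y^+\|\le q_i\|y\|+\beta_i\|\zeta^g\|. \tag{9}$$

*Step 2 (one visit).* Put $m=m_{i,h}$ and $r=r^g_{i,h}$. Let $y_j$ be the value of $y$ after $j$ rounds of the visit. On $\mathcal E_\varepsilon$, batch $j\le m$ has gradient noise at most $rq_i^{-(m-j)/2}$. Iterating (9) gives

$$\|y_m\|\le q_i^m\|y_0\|+\beta_ir\sum_{j=1}^mq_i^{(m-j)/2}\le2^{-h}\|y_0\|+\kappa_ir. \tag{10}$$

The certificate batch has gradient noise at most $r\le\alpha_h$, so

$$\|y_{m+1}\|\le\|y_0\|+(\beta_i+\kappa_i)\alpha_h.$$

With $v$ fixed, (8) makes $\|x-p\|$ a nondecreasing $1$-Lipschitz function of $\|y\|$. The visit thus increases $\|x-p\|$ by at most $(\beta_i+\kappa_i)\alpha_h$. By the triangle inequality, it increases $\|x-x^\circ\|$ by at most $2\mathcal R_i+(\beta_i+\kappa_i)\alpha_h$.

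*Step 3 (earlier visits).* Before the present visit, each arm has had at most $h+1$ visits, and arm $i$ has had only $h$. Summing their increments shows that the present visit starts with $\|x-x^\circ\|\le D_h-2\mathcal R_i$. Hence $\|y_0\|\le\|x-p\|\le D_h\le D_{i,h}$. At the certificate batch, (10) now gives

$$\|\nabla f_i(x_i)\|\le L_i\|x_i-x_i^\star\|\le L_i\sqrt{R_i}\,\|y_m\|\le g_{i,h}.\qquad∎$$

**Lemma 3 (Valid, short intervals).** *On $\mathcal E_\varepsilon$, in every phase $h$ that is run, $I_{i,h}(\varepsilon)$ contains $f_i^\star$ and has length at most $w_i(h)$.*

*Proof.* Minimize over $z'$ the two quadratic bounds on $f_i(z')$ given by (1) at $z=x_i$. This yields

$$f_i(x_i)-\frac{\|\nabla f_i(x_i)\|^2}{2\mu_i}\le f_i^\star\le f_i(x_i)-\frac{\|\nabla f_i(x_i)\|^2}{2L_i}.$$

Drop the subscripts on the radii and put $\gamma=(\|G\|-r^g)_+$. On $\mathcal E_\varepsilon$,

$$|F-f_i(x_i)|\le r^f,\qquad\gamma\le\|\nabla f_i(x_i)\|\le\|G\|+r^g\le\gamma+2r^g.$$

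So the interval contains $f_i^\star$, and its length is at most

$$2r^f+\frac{(\gamma+2r^g)^2}{2\mu_i}-\frac{\gamma^2}{2L_i}.$$

This expression is nondecreasing in $\gamma\ge0$ because $\mu_i\le L_i$, and $\gamma\le g_{i,h}$ by Lemma 2. ∎

### A.3 Proof of Theorem 2 and Corollary 1

Put $\Delta=\min\{\Delta_{\min},1\}$, and write $\lesssim$ for inequality up to a factor depending only on the controls of Corollary 1. Any single instance satisfies some choice of controls, so these estimates also apply under the hypotheses of Theorem 2.

*Step 1 (deterministic counts).* Summing the batch sizes shows that phase $n$ costs at most $2^n\Gamma_q+\sum_im_{i,n}$. From $q_i\le e^{-(1-q_i)}$ we get $m_{i,n}\le1+n/(1-q_i)$, so $\sum_im_{i,n}\le(n+1)\Gamma_q\le2^n\Gamma_q$. Therefore

$$C_{T_h}\le(2^{h+1}-1)\Gamma_q+\sum_{n\le h}\sum_im_{i,n}\le2^{h+2}\Gamma_q. \tag{11}$$

The controls bound $\Gamma_q$, $\beta_i$, and $\kappa_i$. Hence $N_h\lesssim h+1$, and

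$$1\le\lambda_h\lesssim\log\frac{K(h+1)}\varepsilon,\qquad D_{i,h}\lesssim(h+1)\sqrt{\lambda_h}\lesssim\sqrt{2^h\lambda_h}.$$

With $t=\sqrt{\lambda_h/2^h}$, it follows that $r^\bullet_{i,h}\lesssim t$ and $g_{i,h}\lesssim t$, so $w_i(h)\lesssim t+t^2$. There is thus a number $M$, with $1\le M\lesssim\Delta^{-2}$, such that the condition in (4) holds whenever

$$2^h\ge M\log\frac{K(h+1)}\varepsilon.$$

In particular $h_\varepsilon<\infty$. If $h=h_\varepsilon\ge1$, then $h-1$ violates this inequality, so $2^h<2M\{\log(K/\varepsilon)+\log h\}$. There are two cases.

- If $h\le K/\varepsilon$, then $2^h<4M\log(K/\varepsilon)$.
- Otherwise $2^h<4M\log h\le4M2^{h/2}$. This forces $h<2\log_2(4M)$, and so $2^h<4M\log\big(2\log_2(4M)\big)$.

Since $\log(K/\varepsilon)\ge\log2$, both cases, as well as the case $h_\varepsilon=0$, give

$$2^{h_\varepsilon}\lesssim\Delta^{-2}\Big\{\log\frac K\varepsilon+\log\log\frac e\Delta\Big\}. \tag{12}$$

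*Step 2 (every deadline).* Let $\varepsilon\le\delta$, and suppose that $\mathcal E_\varepsilon$ occurs and phase $h=h_\varepsilon$ is run. By Lemma 3 and (4), for every $i\ne i^\star$,

$$\max I_{i^\star,h}(\varepsilon)\le f_{i^\star}^\star+w_{i^\star}(h)<f_i^\star-w_i(h)\le\min I_{i,h}(\varepsilon).$$

By (3), the algorithm's current intervals $I_{i,h}(\delta)$ are nonempty subsets of these. They are therefore separated too, whether or not they contain the true minima, and the algorithm stops. Thus $\tau\le T_{h_\varepsilon}$ on $\mathcal E_\varepsilon$, and (7) proves (6).

*Step 3 (correctness).* On $\mathcal E_\delta$, Lemma 3 shows that every interval of arm $i$ contains $f_i^\star$, and so does every intersection of them. Either test can then return only $i^\star$. Together with (7), (11), and Step 2 at $\varepsilon=\delta$, this proves (5). Letting $\varepsilon\downarrow0$ in (6) gives $\Pr(\tau=\infty)=0$, so the algorithm is $\delta$-correct.

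*Step 4 (tail and expectation).* Take $\varepsilon=\delta e^{-s}$ in (6), and apply (11) and (12). With $\Lambda=\log(K/\delta)+\log\log(e/\Delta)$ and a constant $c$ depending only on the controls,

$$\Pr\big(C_\tau>c\Delta^{-2}(\Lambda+s)\big)\le\delta e^{-s}\qquad(s\ge0).$$

Integrating over $s$ gives

$$\mathbb EC_\tau\le c\Delta^{-2}(\Lambda+\delta)\lesssim\Delta^{-2}\Lambda<\infty.$$

The bound on $2^{h_\delta}$ is (12) at $\varepsilon=\delta$. This proves Theorem 2 and Corollary 1. ∎
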